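\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}

\title{How Much Can Reimbursement Earn?\\ Sharp Rates for Symmetric Two-Bidder Clock Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each decision to stay in a clock auction costs a fee $c$, the seller can sometimes profit by reimbursing it. Nelson, Stanick, Lock, and Marmolejo-Coss\'{\i}o prove this in an example where the gain is less than two fees. We determine the order of the largest possible gain. We consider two bidders with independent, identically distributed signals and values in $[0,1]$, evenly spaced prices, anonymous reimbursement schedules, and symmetric equilibria. Values are monotone in the signals, and the bidder with the higher signal has the weakly higher value. As $c\to0$, the largest gain over all such environments, clock lengths, and schedules is $\Theta(c^{1/2})$ for common values, $\Theta(c^{1/4})$ for private values, and $\Theta(1/\log\log(1/c))$ for interdependent values. Thus the gain vanishes uniformly with the fee, but under interdependence it obeys no power law. Each lower bound uses full reimbursement, holds in every symmetric equilibrium, and comes from an environment that depends on $c$. With unevenly spaced prices, the gain need not vanish.
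\end{abstract}

\medskip\noindent\textbf{Keywords:} clock auctions; transaction fees; bidder reimbursement; interdependent values; discrete bids; equilibrium stability.

\section{Introduction}

A clock auction run on a blockchain may charge a bidder a network fee whenever she confirms that she is still in. Nelson, Stanick, Lock, and Marmolejo-Coss\'{\i}o \citep{nelson} let the seller commit to refunding these fees. They solve the seller's problem in a wallet game with two bidders, binary signals, and four decision rounds. For small fees, and among the symmetric equilibria they compare, the best anonymous schedule refunds only the last decision. It improves on no reimbursement by less than two fees.

A fee is usually tiny relative to the object on sale. If the gain were always a few fees, a seller could ignore this instrument. We therefore ask:

\begin{quote}
\emph{How much net revenue can a seller gain by reimbursing a small fee?}
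\end{quote}

The gain could be much larger than the fee for two reasons. On a long clock, small fees add up to a large share of the object's value. And on any clock, one type's early exit changes whom her neighbors expect to tie with, so a small change in incentives can spread across types. We find that the first effect contributes at most order $\sqrt c$ once the price increment is below $\sqrt c$. The strength of the second depends sharply on how values are formed.

\subsection{Our results}

We study two bidders with independent signals from a common finite distribution. Values lie in $[0,1]$ and are monotone in the signals, and the higher signal carries the weakly higher value. The clock rises from $0$ to $1$ in $T$ equal steps. Schedules are anonymous and equilibria are symmetric. The \emph{gain} is net revenue under a schedule minus revenue without reimbursement. Table~\ref{tab:rates} summarizes the bounds.

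\begin{table}[htbp]
\centering
\caption{The gain from reimbursing a fee $c\le1$. In every row, the gain on a $T$-step clock is also at most $6/T+8\sqrt c$.}
\label{tab:rates}
\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
Values & Bound with $T$ steps & Largest gain as $c\to0$ & Order of $T$ attaining it\\
\midrule
Common & $4cT$ & $\Theta(c^{1/2})$ & $c^{-1/2}$\\
Private & $6T\sqrt c$ & $\Theta(c^{1/4})$ & $c^{-1/4}$\\
Interdependent & $36T^2c^{\,2^{-2T-1}}$ & $\Theta(1/\log\log(1/c))$ & $\log\log(1/c)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Fine clocks.}
The bound $6/T+8\sqrt c$ places no restriction on $cT$. Even when fees consume much of the surplus, no timing of refunds recovers a substantial part of it on a fine clock.

\paragraph{Common and private values.}
The square-root rate is attained by a wallet game with uniformly distributed signals. The fourth-root rate is attained by private values distributed uniformly on the midpoints of the price grid. In the latter example, full reimbursement returns at least order $T^2$ times what it costs.

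\paragraph{Interdependent values.}
One might expect interdependent values to behave like a compromise between these two cases. We instead construct a sequence of amplifiers, each made of four signals and three rounds. A stage turns a shift of probability $\varepsilon$ into a shift of roughly $\varepsilon^{2/3}$. After order $\log\log(1/c)$ stages, the fee has moved a constant amount of probability. A matching stability bound shows that no environment in the model can do this in asymptotically fewer rounds.

\subsection{Related work}

The model and the revenue question come from Nelson et al.\ \citep{nelson}. Beyond their timing theorem, they compare no reimbursement with equilibrium preservation on fine clocks when the value is known. They do not bound the gain across environments, and we know of no earlier bound of this kind. Section~\ref{sec:fine} combines their observation that each price advance requires two stays with an approximate form of revenue equivalence \citep{myerson}. Bulow and Klemperer \citep{bk} use revenue equivalence to analyze wars of attrition. Gal, Landsberger, and Nemirovski \citep{gal} study reimbursement of a one-time bidding cost.

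With full reimbursement, our game is a second-price auction with discrete bids. For two bidders with private values, Mathews and Sengupta \citep{ms} establish a unique symmetric pure equilibrium, in which bids can lie above or below values. Our stability bounds can be read as quantitative uniqueness results that allow fees, mixing, and interdependence. Gon\c{c}alves and Ray \citep{gr} study discrete prices in the wallet game under a different settlement rule. Small perturbations are known to matter in other auction settings, such as a small asymmetry in the wallet game \citep{klemperer} or the discretization of a continuous model \citep{rasooly}. Our perturbation keeps the bidders symmetric and the prices fixed.

Two proof techniques are borrowed. The common-value bound is the standard monotonicity argument for stable games \citep{hs}. The private-value bound adapts the truncation method for elliptic equations \citep{stampacchia}. The amplifier resembles the use of repeated squaring by Etessami and Yannakakis \citep{ey} to separate approximate from exact equilibria in three-player games.

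\subsection{Organization}

Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:fine} proves the bound for fine clocks. Sections~\ref{sec:common}--\ref{sec:inter} treat the three classes of values, each with an upper bound followed by a matching example. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Model}
\label{sec:model}

\subsection{The auction}

We use the rules of \citep{nelson} with two bidders and prices $p_t=t\Delta$, where $\Delta=1/T$ and $t=0,\dots,T$. In each round $t<T$, the bidders simultaneously stay or exit. A sole stayer buys at $p_t$. If both exit, a fair lottery selects a buyer at $p_t$. If both stay, the clock advances. If it reaches round $T$, a fair lottery selects a buyer at $p_T=1$.

Each stay costs a fee $c\ge0$, which does not go to the seller. We write $\gamma=cT$ for the fee in units of the price increment. A \emph{schedule} refunds $\rho_t\in[0,c]$ for each stay in round $t$, leaving the net cost $x_t=c-\rho_t$. There is one public history per round, so this covers all anonymous public-history policies. The schedule None has $\rho_t=0$ throughout, and Full has $\rho_t=c$.

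\subsection{Signals and values}

An \emph{environment} consists of a full-support distribution on a finite ordered set of signals and a function $v$ with values in $[0,1]$. The bidders draw their signals independently. A bidder with signal $a$ whose rival has signal $b$ values the object at $v(a,b)$. Bidders are risk neutral. We assume throughout that
\begin{enumerate}[label=(V\arabic*),itemsep=1pt]
\item $v(a,b)$ is strictly increasing in $a$ and nondecreasing in $b$;
\item $v(a,b)\ge v(b,a)$ whenever $a\ge b$.
\end{enumerate}
The second condition is a weak form of single crossing. Values are \emph{common} if $v(a,b)=v(b,a)$ and \emph{private} if $v$ does not depend on $b$. We call the full class \emph{interdependent}.

\subsection{Equilibrium and the gain from reimbursement}

A strategy assigns to each signal a distribution of exit rounds $\tau\in\{0,\dots,T\}$, where $T$ means never exiting. A signal \emph{uses} a round if it chooses that round with positive probability. By an \emph{equilibrium} we mean a symmetric Bayes--Nash equilibrium, which exists because the game is finite and symmetric. All our bounds hold for every equilibrium. They therefore apply in particular to symmetric perfect Bayesian equilibria.

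Let $f_t=\Prb(\tau=t)$ and $s_t=\Prb(\tau\ge t)$, so $s_0=1$ and $s_{T+1}=0$. Expected sale receipts and net revenue are
\begin{equation}
\E[P]=\Delta\sum_{t=1}^Ts_t^2,\qquad
\Pi=\E[P]-2\sum_{t=0}^{T-1}\rho_ts_ts_{t+1}.
\label{eq:revenue}
\end{equation}
When comparing two equilibria in the same environment and on the same clock, we mark the second with primes and put $d_t=s_t-s_t'$. If the second is an equilibrium under None, then
\begin{equation}
\Pi-\Pi'\le2\Delta\sum_t|d_t|\le2\max_t|d_t|.
\label{eq:compare}
\end{equation}

\begin{definition}[Largest gain]
For a class of environments, $G(c)$ is the supremum of $\Pi-\Pi'$ over environments in the class, clock lengths $T\ge1$, schedules, equilibria under the schedule, and equilibria under None.
\end{definition}

\begin{theorem}[Three rates]
\label{thm:main}
For two bidders with i.i.d.\ signals and values satisfying \textup{(V1)--(V2)}, evenly spaced prices, anonymous schedules, and symmetric equilibria, as $c\to0$,
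\[
G_{\mathrm{common}}(c)=\Theta(c^{1/2}),\qquad
G_{\mathrm{private}}(c)=\Theta(c^{1/4}),\qquad
G_{\mathrm{interdependent}}(c)=\Theta\Bigl(\frac1{\log\log(1/c)}\Bigr).
\]
For each class and every sufficiently small $c$, there are an environment and a clock in which every equilibrium under Full earns more than every equilibrium under None by an amount of the stated order.
\end{theorem}

\subsection{Local incentives}

Every equilibrium is monotone. Indeed, if rounds $k<l$ are both used, then choosing $l$ instead of $k$ strictly raises the probability of winning. By (V1), the payoff difference is strictly increasing in the bidder's signal. Thus a signal cannot use $k$ while a lower signal uses $l$.

We can therefore draw a uniform quantile $u\in[0,1)$ and regard both the signal and the exit round $\tau(u)$ as nondecreasing functions of $u$. We write quantiles in place of their signals. The \emph{cell} $I_t=\{\tau=t\}$ is a half-open interval of length $f_t$. A bidder with signal $a$ who chooses $t$ earns
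\begin{equation}
U(a,t)=\sum_{k<t}\int_{I_k}\bigl(v(a,w)-p_k\bigr)dw
+\frac12\int_{I_t}\bigl(v(a,w)-p_t\bigr)dw-\sum_{k<t}x_ks_k.
\label{eq:U}
\end{equation}
Put $D_t(a)=2[U(a,t)-U(a,t-1)]$, so that
\begin{equation}
D_t(a)=\int_{I_{t-1}}\bigl(v(a,w)-p_{t-1}\bigr)dw
+\int_{I_t}\bigl(v(a,w)-p_t\bigr)dw-2x_{t-1}s_{t-1}.
\label{eq:D}
\end{equation}
When $f_t>0$, let $\bar v_t(a)$ be the average of $v(a,\cdot)$ over $I_t$.

\begin{lemma}[Values and exit prices]
\label{lem:local}
Suppose that signal $a$ uses round $t$ in an equilibrium under any schedule.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item If $t\ge1$, then $v(a,b)>p_{t-1}$ for some $b$.
\item If $t<T$ and $v(a,b)\ge p_{t+1}$ for all $b$, then $f_t\le2\gamma$.
\item $p_t-\Delta\le\bar v_t(a)\le p_t+\Delta+2c/f_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Optimality gives $D_t(a)\ge0$ if $t\ge1$, and $D_{t+1}(a)\le0$ if $t<T$. If (i) failed, we would have $D_t(a)\le-f_t\Delta<0$. In (ii), $0\ge D_{t+1}(a)\ge f_t\Delta-2c$.

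For (iii), the average of $v(a,\cdot)$ over $I_{t-1}\cup I_t$ is at least $p_{t-1}$. Its average over $I_t\cup I_{t+1}$ is at most $p_{t+1}+2c/f_t$. By (V1), $\bar v_t(a)$ lies between these averages. The lower bound at $t=0$ and the upper bound at $t=T$ hold because values lie in $[0,1]$.
\end{proof}

\section{Reimbursement on fine clocks}
\label{sec:fine}

On a fine clock, the bidders' total outlay hardly depends on the schedule. The fees paid are almost proportional to the sale price. Refunds can therefore raise the price only by increasing the part of that outlay that is lost to fees.

\begin{proposition}[Fine clocks]
\label{prop:fine}
In every environment, the gain from any schedule is at most $6/T+8\sqrt c$.
\end{proposition}

\begin{proof}
Fix an equilibrium under any schedule. The expected outlay from choosing round $t$ is
\[
m_t=\sum_{k<t}f_kp_k+\tfrac12f_tp_t+\sum_{k<t}x_ks_k,
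\]
and total outlay is $M=2\sum_tf_tm_t$. Put $g(u)=v(u,u)$. We compare $M$ with $M^*=\iint g(\min\{u,w\})\,du\,dw$, which does not depend on the schedule.

For a used round $t$, let $a_t^-$ and $a_t^+$ be the lowest and highest signals using it, and let $g_t$ be the average of $g$ over $I_t$. Then $\bar v_t(a_t^-)\le g_t\le\bar v_t(a_t^+)$, and Lemma~\ref{lem:local}(iii) gives
\begin{equation}
-f_t\Delta-2c\le f_t(p_t-g_t)\le f_t\Delta.
\label{eq:pg}
\end{equation}

\paragraph{Step 1: compare consecutive used rounds.}
Let $k<l$ be consecutive used rounds. Put $\phi=(f_k+f_l)/2$ and
\[
e=m_l-m_k-\tfrac12(f_kg_k+f_lg_l)
=\tfrac12f_k(p_k-g_k)+\tfrac12f_l(p_l-g_l)+\sum_{k\le t<l}x_ts_t.
\]
By \eqref{eq:pg}, $e\ge-\phi\Delta-2c$. If $l=k+1$, it also gives $e\le\phi\Delta+c$. If $l>k+1$, then $U(a_l^-,l)\ge U(a_l^-,k+1)$ implies $\sum_{k<t<l}x_ts_t\le\frac12f_l(g_l-p_l)$, and again $e\le\phi\Delta+c$.

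An error of $2c$ per round would be too large on a long clock, so we need a second estimate. Signal $a_k^+$ weakly prefers $k$ to $l$, and $a_l^-$ weakly prefers $l$ to $k$. Hence $m_l-m_k$ lies between $\phi\,v(a_k^-,a_k^-)$ and $\phi\,v(a_l^+,a_l^+)$. So does $\frac12(f_kg_k+f_lg_l)$. With $h=v(a_l^+,a_l^+)-v(a_k^-,a_k^-)$, we obtain
\[
|e|\le\min\{\phi\Delta+2c,\ \phi h\}\le\phi\Delta+\sqrt{2c\phi h}.
\]

\paragraph{Step 2: sum the errors.}
At the first used round $j$, we have $-\frac12f_j\Delta-c\le m_j-\frac12f_jg_j\le0$. The left inequality follows from \eqref{eq:pg}, and the right one from $U(a_j^-,j)\ge U(a_j^-,0)\ge0$. Over consecutive pairs, $\frac12f_j+\sum\phi\le1$ and $\sum h\le2$. By Cauchy--Schwarz, every used round satisfies
\[
\Bigl|m_t-\sum_{k<t}f_kg_k-\tfrac12f_tg_t\Bigr|\le\Delta+2\sqrt c+c.
\]
Thus $M$ is within $2(\Delta+2\sqrt c+c)$ of
\[
\widehat M=2\sum_{k<t}f_kf_tg_k+\sum_tf_t^2g_t
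=M^*+\frac12\sum_t\iint_{I_t\times I_t}|g(u)-g(w)|\,du\,dw.
\]
For $u>w$, condition (V2) gives
\[
g(u)-g(w)\le[v(u,u)-v(w,u)]+[v(u,w)-v(w,w)].
\]
Within $I_t$, the brackets are at most $v(a_t^+,\cdot)-v(a_t^-,\cdot)$ evaluated at $u$ and at $w$, respectively. Lemma~\ref{lem:local}(iii) now yields
\[
0\le\widehat M-M^*\le\sum_tf_t^2\bigl(\bar v_t(a_t^+)-\bar v_t(a_t^-)\bigr)\le2\Delta+2c.
\]
Consequently, equilibria under any two schedules satisfy $M-M'\le6\Delta+8\sqrt c+6c$.

\paragraph{Step 3: account for the fees.}
Let $L$ be the total number of stays. On every path, $2P/\Delta\le L\le2P/\Delta+1$. Since $M=\Pi+c\E[L]$ and $\E[P]\ge\Pi$, we have $M\ge(1+2\gamma)\Pi$. Under None, $\E[P']=\Pi'$, so $M'\le(1+2\gamma)\Pi'+c$. Therefore
\[
\Pi-\Pi'\le\frac{6\Delta+7c+8\sqrt c}{1+2c/\Delta}\le6\Delta+8\sqrt c.\qedhere
\]
\end{proof}

\section{Common values}
\label{sec:common}

\subsection{Stability of exit probabilities}

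With a common value, the sum of the bidders' payoffs does not depend on who wins. This limits how far a fee can move an equilibrium.

\begin{proposition}[Common-value stability]
\label{prop:common}
With common values, equilibria under any two schedules satisfy $\sum_t|d_t|\le2cT^2$. Hence the gain is at most $4cT$. If $c<\Delta/2$, each schedule has a unique equilibrium.
\end{proposition}

\begin{proof}
Let $W(\sigma,\tilde\sigma)$ be the ex ante payoff of strategy $\sigma$ against $\tilde\sigma$, before stay costs. The object is always sold, so
\[
W(\sigma,\tilde\sigma)+W(\tilde\sigma,\sigma)=\E[v]-\Delta\sum_{t=1}^Ts_t\tilde s_t.
\]
The expected net cost of $\sigma$ against $\tilde\sigma$ is $\sum_tx_ts_{t+1}\tilde s_t$. In each of the two equilibria, deviating to the other equilibrium's strategy is unprofitable. Adding these two inequalities gives
\begin{equation}
\frac\Delta2\sum_{t=1}^Td_t^2\le\sum_{t=0}^{T-1}d_{t+1}(x_t's_t'-x_ts_t).
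\label{eq:stable}
\end{equation}
The right side is at most $c\sum|d_t|$, and the left side is at least $(\sum|d_t|)^2/(2T^2)$. This proves the first claim, and \eqref{eq:compare} gives the second. If $x=x'$, the right side of \eqref{eq:stable} is $-\sum x_td_td_{t+1}\le c\sum d_t^2$. For $c<\Delta/2$ this forces $s=s'$, which determines a monotone strategy.
\end{proof}

The condition $c<\Delta/2$ is one of the cost restrictions in the timing theorem of \citep{nelson}. Each sorting equilibrium in that theorem therefore gives the only symmetric equilibrium outcome under its schedule.

\subsection{A wallet game with many signals}

\begin{proposition}[Uniform wallets]
\label{prop:wallet}
Let $T\ge2$ and $cT^2<1/4$. Let signals be uniform on $\{(k-\frac12)\Delta/2:1\le k\le T\}$, and let the common value be their sum. Then Full earns at least $cT/4$ more than None.
\end{proposition}

\begin{proof}
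Label the signals $1,\dots,T$. Let signal $k$ choose round $k$ with probability $\alpha_k$ and round $k-1$ otherwise, so $s_k=(T-k+\alpha_k)/T$. Since $v(k,k-1)=p_{k-1}$ and $v(k,k+1)=p_k$, the neighboring signals contribute nothing to \eqref{eq:D}, and
\[
D_k(k)=\frac{1-2\alpha_k}{2T^2}-2x_{k-1}s_{k-1}.
\]
Define recursively $\alpha_k=\frac12-2T^2x_{k-1}s_{k-1}\in(0,\frac12]$. Then each $D_t$ is increasing in the signal and vanishes at signal $t$. Rounds $k-1$ and $k$ are thus optimal for signal $k$. This equilibrium is unique by Proposition~\ref{prop:common}.

Let $s$ correspond to Full and $s'$ to None. Then $d_k=2cTs'_{k-1}\le1/(2T)$ for $1\le k\le T$, and \eqref{eq:revenue} gives
\[
\Pi-\Pi'=2c\sum_{k=1}^T\bigl(s'_{k-1}s'_k-d_{k-1}s_k\bigr)
\ge2c\Bigl(\frac{T^2-1}{3T}-\frac14\Bigr)\ge\frac{cT}4.
\]
Here we used $s_k'\ge(T-k)/T$ and $\sum_{k=1}^Ts_k=T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for common values]
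Apply Proposition~\ref{prop:common} when $T\le2/\sqrt c$ and Proposition~\ref{prop:fine} otherwise. The gain is at most $11\sqrt c$. For $c<1/16$, let $T$ be the largest integer strictly below $1/(2\sqrt c)$. Then $T\ge1/(3\sqrt c)$, and Proposition~\ref{prop:wallet} gives a gain of at least $\sqrt c/12$.
\end{proof}

\section{Private values}
\label{sec:private}

In the wallet example, a marginal bidder earns no surplus against neighboring signals, so each decision responds only to its own fee. With private values, her neighbors' choices matter, and the responses accumulate.

\subsection{Stability of exit probabilities}

We compare two equilibria through the relative sizes of their cells. Put
\begin{equation}
n_t=f_t+f_t',\qquad r_t=(f_t-f_t')/n_t\in[-1,1],
\label{eq:nr}
\end{equation}
with $r_t=0$ if $n_t=0$. The next lemma holds for any nonnegative numbers $f_{t-1},f_t,f'_{t-1},f'_t$.

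\begin{lemma}[Adjacent cells]
\label{lem:ratio}
Suppose that $n_{t-1},n_t\ge y>0$, and that for some real $\theta$ and some $\kappa\ge0$,
\[
\theta(f_{t-1}+f_t)\ge f_t-\kappa,\qquad \theta(f'_{t-1}+f'_t)\le f_t'+\kappa.
\]
Then $r_t-r_{t-1}\le4\kappa/y$.
\end{lemma}

\begin{proof}
Eliminating $\theta$ gives $f_tf'_{t-1}-f_{t-1}f'_t\le\kappa(n_{t-1}+n_t)$. The claim follows from the identity $r_t-r_{t-1}=2(f_tf'_{t-1}-f_{t-1}f_t')/(n_{t-1}n_t)$.
\end{proof}

The lemma is weak where cells are small. With private values, however, the two equilibria are already close at such places.

\begin{proposition}[Private-value stability]
\label{prop:private}
With private values, equilibria under any two schedules satisfy $\max_t|d_t|\le3T\sqrt c$. Hence the gain is at most $6T\sqrt c$.
\end{proposition}

\begin{proof}
By symmetry it suffices to bound $d_t$ from above. Suppose $\tau(u)\ge\tau'(u)+2$. By Lemma~\ref{lem:local}(i), the value of $u$ exceeds $p_{\tau'(u)+1}$. By part (ii), its cell in the second equilibrium has length at most $2\gamma$. Such quantiles therefore have total measure at most $2\gamma T$.

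Put $y_t=\max\{0,d_t-2\gamma T\}$, so $y_0=y_{T+1}=0$. If $y_t>0$, the set $\{\tau'<t\le\tau\}$ has measure $d_t$. A part of it of measure at least $y_t$ has $\tau=t$ and $\tau'=t-1$. Thus $n_{t-1},n_t\ge y_t$. A quantile $u$ in this part satisfies $D_t(u)\ge0\ge D_t'(u)$. Writing its value as $p_{t-1}+\theta\Delta$ gives the hypotheses of Lemma~\ref{lem:ratio} with $\kappa=2\gamma$. Hence $y_t(r_t-r_{t-1})\le8\gamma$ for all $1\le t\le T$.

Now sum by parts. Since $f_t-f_t'=d_t-d_{t+1}$, and $y_t$ is a nondecreasing $1$-Lipschitz function of $d_t$,
\[
8\gamma T\ge\sum_{t=0}^Tr_t(y_t-y_{t+1})\ge\sum_{t:\,n_t>0}\frac{(y_t-y_{t+1})^2}{n_t}.
\]
If $n_t=0$, then $y_t=y_{t+1}$. As $\sum n_t=2$, Cauchy--Schwarz gives
\[
\bigl(2\max_ty_t\bigr)^2\le\Bigl(\sum_t|y_t-y_{t+1}|\Bigr)^2\le16\gamma T.
\]
With $z=\sqrt{\gamma T}=T\sqrt c$, we conclude that $d_t\le\min\{1,2z+2z^2\}\le3z$.
\end{proof}

Bidders under Full play the game with $c=0$. The proposition therefore shows that the equilibrium under Full is unique.

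\subsection{Values between the prices}

\begin{proposition}[Uniform midpoints]
\label{prop:midpoints}
Let $T\ge4$ and $0<cT^4\le1/2$. Let private values be uniform on $\{(k-\frac12)\Delta:1\le k\le T\}$. Full costs $2cT(T+2)/(3(T+1))\le cT$ in expectation. Its expected receipts exceed those of every equilibrium under None by at least $\frac8{45}cT^3-\frac29cT$. In particular, the gain is at least $cT^3/10$.
\end{proposition}

\paragraph{A numerical illustration.}
Rescale the final price to $1{,}000{,}000$, and take twenty steps and a fee of $3$. Full reimbursement costs less than $42$ and raises expected receipts by more than $4{,}250$.

\begin{proof}[Proof of Proposition~\ref{prop:midpoints}]
Label the values $1,\dots,T$. Equation~\eqref{eq:D} becomes
\begin{equation}
D_k(k)=\frac\Delta2(s_{k-1}-2s_k+s_{k+1})-2x_{k-1}s_{k-1}.
\label{eq:second}
\end{equation}
Under Full, let signal $k$ choose round $k$ with probability $k/(T+1)$ and round $k-1$ otherwise. Then $s_k=1-k/(T+1)$, so $D_k(k)=0$ for all $k$. As in Proposition~\ref{prop:wallet}, this is an equilibrium, and we have seen that it is unique. Equation~\eqref{eq:revenue} gives the stated expenditure.

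Let $s'$ be any equilibrium under None. Define
\[
\beta_k=\tfrac23c\,k(T-k)(2T-k)\quad(0\le k\le T),\qquad\beta_{T+1}=0.
\]
For $1\le k\le T$, direct calculation and $cT^4\le1/2$ give
\[
2\beta_k-\beta_{k-1}-\beta_{k+1}\le4c(T-k),\qquad
\beta_k\le\frac k{T(T+1)}=s_k-\frac{T-k}T.
\]

We claim that $d_k\ge\beta_k$ for all $k$. Otherwise $d-\beta$ has a negative minimum at some $1\le k\le T$, and there $s_k'>(T-k)/T$. By Lemma~\ref{lem:local}(i), no signal $j$ uses a round after $j$. The signals above $k$ have probability $(T-k)/T$, so signal $k$ must use round $k$. Since $s$ is linear, \eqref{eq:second} gives
\[
2d_k-d_{k-1}-d_{k+1}\ge4\gamma s'_{k-1}>4c(T-k)\ge2\beta_k-\beta_{k-1}-\beta_{k+1}.
\]
This is impossible at a minimum of $d-\beta$.

It follows that $s_k^2-(s_k')^2\ge\beta_k(2s_k-\beta_k)\ge2\beta_k(T-k)/T$. Substituting $j=T-k$, receipts rise by at least
\[
\frac{4c}{3T^2}\sum_{j=0}^{T-1}j^2(T^2-j^2)
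=\frac{2c(4T^4-5T^2+1)}{45T}\ge\frac8{45}cT^3-\frac29cT.
\]
Subtracting $cT$ leaves at least $cT^3/10$ when $T\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for private values]
Apply Proposition~\ref{prop:private} when $T\le c^{-1/4}$ and Proposition~\ref{prop:fine} otherwise. The gain is at most $6c^{1/4}+8\sqrt c$. For the lower bound, take $T=\lfloor(2c)^{-1/4}\rfloor$ in Proposition~\ref{prop:midpoints}.
\end{proof}

\subsection{The role of evenly spaced prices}
\label{sec:uneven}

Some restriction on the prices is needed for the gain to vanish. Let $0<c<1$, take prices $0,1-c,1$, and let the private values $\ell=(1-c)/2$ and $1$ be equally likely. Equation~\eqref{eq:D} remains valid.

Under None, $D_2\le cf_1-2cs_1<0$ whenever $s_1>0$, so no signal uses round $2$. Since $D_1(\ell)=\ell(f_0-f_1)-2c$, the low value uses round $1$ only if $f_1<1/2$. Thus $s_1\le1/2$, and revenue is at most $1/4$.

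Under Full, the high value has $D_1=f_0+cf_1$ and $D_2=cf_1$, so it uses only round $2$. The low value never does, and its incentives force $f_0=f_1=1/4$. Net revenue is at least $\frac9{16}(1-c)-4c$. The gain is therefore at least $5/16-5c$.

\section{Interdependent values}
\label{sec:inter}

\subsection{Stability of exit probabilities}

A bidder's expected value in a tie now depends on which signals share her cell. The comparison in Lemma~\ref{lem:ratio} survives wherever neighboring cutoffs move in the same direction. Where they move in opposite directions, (V2) preserves it on at least one side.

\begin{proposition}[General stability]
\label{prop:inter}
Let $0\le c\le1$. In every environment, equilibria under any two schedules satisfy
\[
\Prb(\tau\ne\tau')\le18T^2c^{\,2^{-2T-1}},
\]
where both exit rounds are evaluated at the same quantile. Hence the gain is at most $36T^2c^{\,2^{-2T-1}}$.
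\end{proposition}

\begin{proof}
Call the nonempty intersections $I_k\cap I_l'$ \emph{pieces}. There are at most $2T+1$ of them. We delete pieces one at a time until $\tau=\tau'$ on what remains.

Let $X$ be the deleted set and $\Omega$ its complement, and put $\zeta=2|X|+2cT$. We claim that if $\tau\neq\tau'$ somewhere on $\Omega$, then the shortest remaining piece has length
\begin{equation}
\lambda\le2T\sqrt\zeta.
\label{eq:piece}
\end{equation}

\paragraph{Step 1: restrict the incentive constraints to $\Omega$.}
Let $t_0<\dots<t_m$ be the rounds taken by $\tau$ or $\tau'$ on $\Omega$. Put $q_k=p_{t_k}$, $C_k=I_{t_k}\cap\Omega$, and $C_k'=I'_{t_k}\cap\Omega$. Call an index $k\in\{1,\dots,m\}$ \emph{positive} if $\Omega\cap\{\tau'<t_k\le\tau\}$ is nonempty, and \emph{negative} if $\Omega\cap\{\tau<t_k\le\tau'\}$ is nonempty. By monotonicity, at most one case occurs. Denote the nonempty set by $J_k$. Let $\psi_k(w)$ be the average of $v(u,w)$ over $u\in J_k$, which is nondecreasing in $w$.

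Suppose that $k$ is positive and that $C_k$ and $C'_{k-1}$ are nonempty. Each $u\in J_k$ lies weakly above a quantile with $\tau=t_k$ and weakly below one with $\tau'=t_{k-1}$. By (V1), $U(u,t_k)\ge U(u,t_{k-1})$ and $U'(u,t_k)\le U'(u,t_{k-1})$. Cells of rounds strictly between $t_{k-1}$ and $t_k$ lie in $X$. In twice either payoff difference, the integrals over $X$ and the stay costs total at most $\zeta$ in absolute value. Averaging over $J_k$ gives
\begin{align}
\int_{C_{k-1}}(\psi_k-q_{k-1})+\int_{C_k}(\psi_k-q_k)&\ge-\zeta,\label{eq:up}\\
\int_{C'_{k-1}}(\psi_k-q_{k-1})+\int_{C'_k}(\psi_k-q_k)&\le\zeta.\label{eq:down}
\end{align}

\paragraph{Step 2: choose a block of indices.}
Suppose $k$ and $k+1$ have opposite signs. If $k$ is positive, then $C_k$ is the disjoint union of $J_k$, $C_k'$, and $J_{k+1}$, in that order. If $k$ is negative, the same holds with $C_k$ and $C_k'$ exchanged. In either case $J_k$ lies below $J_{k+1}$. By (V2), the average of $\psi_k$ over $J_{k+1}$ is at most the average of $\psi_{k+1}$ over $J_k$. Hence at least one of the following holds:
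\[
(\mathrm L_k)\quad\int_{J_{k+1}}(\psi_k-q_k)\le0,
\qquad\qquad
(\mathrm R_k)\quad\int_{J_k}(\psi_{k+1}-q_k)\ge0.
\]

A \emph{block} is a maximal run of consecutive indices that are all positive or all negative. Choose the first block $\{i,\dots,j\}$ for which either $j+1$ does not have the opposite sign or $(\mathrm L_j)$ holds. The last block qualifies, so this choice is possible. If $i-1$ has the opposite sign, then $(\mathrm L_{i-1})$ fails, and so $(\mathrm R_{i-1})$ holds. Exchanging the equilibria if necessary, assume that the block is positive.

If $j+1$ is negative, remove $J_{j+1}$ from $C_j$. If $i-1$ is negative, remove $J_{i-1}$ from $C'_{i-1}$. By $(\mathrm L_j)$ and $(\mathrm R_{i-1})$, these removals preserve \eqref{eq:up} and \eqref{eq:down} within the block. Now $C_{i-1},\dots,C_j$ and $C'_{i-1},\dots,C'_j$ are ordered partitions of the same set. Each cutoff of the first lies weakly below the corresponding cutoff of the second, and
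\begin{equation}
C'_{i-1}=C_{i-1}\sqcup J_i,\qquad C_j=J_j\sqcup C'_j.
\label{eq:ends}
\end{equation}

\paragraph{Step 3: compare cells along the block.}
In this step, let $f_k=|C_k|$ and $f'_k=|C'_k|$, and define $n_k$ and $r_k$ by \eqref{eq:nr}. For $i-1\le k\le j$, one of $C_k$ and $C_k'$ contains a piece, so $n_k\ge\lambda$. We show that $r_k-r_{k-1}\le4T\zeta/\lambda$ for $i\le k\le j$.

If $f_k=0$, then $r_k=-1$. If $f'_{k-1}=0$, then $r_{k-1}=1$. In both cases the bound is immediate. Otherwise, write the average of $\psi_k$ over $C_{k-1}\cup C_k$ as $q_{k-1}+\theta(q_k-q_{k-1})$. Its average over $C'_{k-1}\cup C'_k$ is at least as large, because both endpoints move weakly up. Dividing \eqref{eq:up} and \eqref{eq:down} by $q_k-q_{k-1}\ge1/T$ gives the hypotheses of Lemma~\ref{lem:ratio} with $\kappa=T\zeta$, and the bound follows.

By \eqref{eq:ends}, $r_{i-1}\le-\lambda/2$ and $r_j\ge\lambda/2$. Summing over at most $T$ indices gives $\lambda\le4T^2\zeta/\lambda$, which is \eqref{eq:piece}.

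\paragraph{Step 4: iterate.}
We always have $\zeta\le4T$. Deleting the shortest piece therefore raises $\zeta$ to at most $\zeta+4T\sqrt\zeta\le6T\sqrt\zeta$. Thus each deletion replaces $\zeta/(36T^2)$ by at most its square root. This ratio starts at most $c$, and there are at most $2T+1$ deletions. At the end, $\{\tau\ne\tau'\}\subseteq X$ and $|X|\le\zeta/2$. This proves the first claim, and \eqref{eq:compare} gives the second.
\end{proof}

\subsection{An amplifier}

The preceding proof loses a square root at every deletion. We now show that a repeated loss in the exponent is unavoidable.

\begin{proposition}[Amplifying a fee]
\label{prop:amp}
For every sufficiently small $c>0$, there are a clock with $T=\Theta(\log\log(1/c))$ and an environment with $O(T)$ signals satisfying \textup{(V1)--(V2)} in which every equilibrium under Full earns at least $2^{-27}/T-2cT$ more than every equilibrium under None.
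\end{proposition}

\paragraph{How the construction works.}
Each stage has four signals $\sR<\sQ<\sA<\sB$ and small parameters $\eta$ and $\omega$. Signals $\sA$ and $\sB$ share a thin cell, and each responds almost one for one to a change in the other's behavior. A push of size $\eta^2\omega$ therefore moves both by order $\omega$. The rare signal $\sR$ supplies this push by moving probability $\eta\omega$, which affects $\sA$ with coefficient $\eta$. In turn, $\sR$ responds to the previous stage. Interdependence lets us keep the feedback from $\sA$ to $\sR$ weak and remove all feedback to the previous stage. Signal $\sQ$ fills the middle cell so that $\sR$ and $\sA$ are indifferent under Full. With $\omega$ of order $\eta^2$, a stage converts an input of order $\eta^3$ into an output of order $\eta^2$.

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
Let $K$ be the least odd integer with $(3/2)^{K-1}\ge\log_2(1/c)$, and let $T=3K+1$. In Steps 1--4 we measure values and payoffs in units of $\Delta$. The price in round $t$ is then $t$, and the fee is $\gamma$.

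\paragraph{Step 1: define the environment.}
Put $Y_k=16^{k-K}/8$ for $0\le k\le K$. For $1\le k\le K$, put
\[
\eta_k=2^{-9}c^{(2/3)^{k-1}/4},\quad
\delta_k=\eta_k^2,\quad
\omega_k=\frac{\delta_kY_k}{2(1-\delta_k)},\quad
\theta_k=\frac{Y_k+2\eta_k\omega_k}{Y_{k-1}+Y_k+2\eta_k\omega_k}.
\]
Then $16/17\le\theta_k\le17/18$, $\delta_kY_k/2\le\omega_k\le\delta_kY_k$, and $\eta_{k-1}^2=512\eta_k^3$. Moreover, $\eta_k$ increases with $k$ and $2^{-10}\le\eta_K\le2^{-9}$. It follows that
\begin{equation}
16\eta_k\omega_k\le\omega_{k-1}\le\omega_k/16\quad(k\ge2),\qquad\omega_K\ge2^{-24}.
\label{eq:scales}
\end{equation}

The signals are $\bot<\sR_1<\sQ_1<\sA_1<\sB_1<\dots<\sR_K<\sQ_K<\sA_K<\sB_K<\top$. Signal $\bot$ has value $0$ and probability $Y_0$. Signal $\top$ has value $T$ and receives all probability not otherwise assigned. Within stage $k$, we drop the subscript and write $p=3(k-1)$. The following table gives the values. It also divides each signal's probability between rounds, defining a \emph{reference strategy}.
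\begin{center}
\begin{tabular}{@{}cll@{}}
\toprule
Signal & Value minus $p$ against rival signal $b$ & Probability, by reference round\\
\midrule
$\sR$ & $\theta$ if $b<\sA$; otherwise $1-\eta$ & $\eta\omega$ at $p$, and $\eta\omega$ at $p+1$\\
$\sQ$ & $1-2\eta$ if $b<\sQ$; otherwise $1$ & $Y_k$ at $p+1$\\
$\sA$ & $1-\eta$ if $b<\sQ$; otherwise $1+\delta$ & $\omega$ at $p+1$, and $\omega$ at $p+2$\\
$\sB$ & $3-\delta$ if $b\le\sB$; otherwise $3$ & $\omega$ at $p+2$, and $Y_k$ at $p+3$\\
\bottomrule
\end{tabular}
\end{center}
The signals below $\top$ have total probability at most $3\sum_kY_k\le2/5$. Condition (V1) can be read from the table. For (V2), the only pairs whose value ranges overlap lie within $\{\sR,\sQ,\sA\}$ in one stage. For $(\sQ,\sR)$, $(\sA,\sR)$, and $(\sA,\sQ)$, the required inequalities are $1-2\eta\ge\theta$, $1-\eta\ge1-\eta$, and $1+\delta\ge1$.

The number $16^K$ is polylogarithmic in $1/c$. Hence $\gamma=c^{1+o(1)}$, the rarest signal has probability $2\eta_1\omega_1=c^{3/4+o(1)}$, and $\delta_2\omega_2=c^{2/3+o(1)}$. Also $2\delta_1\omega_1\le2\eta_1^4\le c$. For small $c$, every signal therefore has probability greater than $4\gamma$, and
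\begin{equation}
2\delta_1\omega_1\le\gamma,\qquad12\gamma\le\delta_k\omega_k\quad(k\ge2).
\label{eq:fee}
\end{equation}
Thus the fee is large on the scale of the first stage and small on the scale of every later one.

\paragraph{Step 2: identify the rounds that can be used.}
Fix an equilibrium under any schedule. We show that each signal in the table uses only its reference rounds, that $\bot$ uses only round $0$, and that $\top$ uses no round before $3K$. Lemma~\ref{lem:local}(i) excludes later rounds.

To exclude earlier rounds, suppose inductively that $\sR$ uses no round before $p$. This is trivial in the first stage. If $\sQ$ used $p$, monotonicity would place all of $\sR$ there. Every signal in round $p+1$ would then be at least $\sQ$, so $D_{p+1}(\sQ)\ge(1-2\eta)f_p-2\gamma>0$, a contradiction. Hence $\sQ$ uses only $p+1$, and higher signals use no earlier round.

Now $f_{p+1}>2\gamma$, so Lemma~\ref{lem:local}(ii) prevents $\sB$ from using $p+1$. If the signal immediately above $\sB$ used $p+2$, all of $\sB$ would be there too. This would give $f_{p+2}>2\gamma$, again contradicting part (ii). The induction is complete.

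\paragraph{Step 3: solve the game under Full.}
For each of $\sR,\sA,\sB$, let $e_\sR,e_\sA,e_\sB$ be the probability mass it places on its later round, minus the reference mass. These numbers satisfy
\[
|e_\sR|\le\eta\omega,\qquad|e_\sA|\le\omega,\qquad-Y_k\le e_\sB\le\omega.
\]
Let $\xi$ be the previous stage's $e_\sB$, with $\xi=0$ in the first stage. Substitute the table into \eqref{eq:D}. The constant terms cancel by the definitions of $\theta$ and $\omega$, leaving
\begin{equation}
\begin{aligned}
D_\sR&:=D_{p+1}(\sR)=\theta\xi-e_\sR+\eta e_\sA-F_\sR,\\
D_\sA&:=D_{p+2}(\sA)=-\eta e_\sR-e_\sA+(1-\delta)e_\sB-F_\sA,\\
D_\sB&:=D_{p+3}(\sB)=(1-\delta)e_\sA-e_\sB-F_\sB.
\end{aligned}
\label{eq:stage}
\end{equation}
The fee terms $F$ vanish under Full. Under None they lie in $[\gamma,2\gamma]$, because $s_t\ge1/2$ for $t\le3K$. For each of the three signals, optimality requires $D\ge0$ unless $e$ is at its lower limit, and $D\le0$ unless $e$ is at its upper limit. In particular, $eD\ge0$.

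Under Full, if $\xi=0$, adding the three inequalities $eD\ge0$ gives
\[
e_\sR^2+e_\sA^2+e_\sB^2\le2(1-\delta)e_\sA e_\sB.
\]
So all three numbers vanish, and by induction every stage follows the reference strategy. Then $f_{3K}\ge Y_K>2\gamma$, so $\top$ uses only round $T$ by Lemma~\ref{lem:local}(ii).

\paragraph{Step 4: follow the fee through the stages.}
Fix an equilibrium under None, and put $h=-\eta e_\sR-F_\sA$. We first establish two implications.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $h\le-\delta\omega$, then $e_\sB\le-\omega/4$ and $e_\sA\le-\omega/4$.
\item If $k\ge2$ and $h\ge\delta\omega-2\gamma$, then $e_\sB\ge\omega/4$.
\end{enumerate}
For (a), suppose $e_\sB>-\omega/4$. Then $D_\sB\ge0$, so $e_\sB\le(1-\delta)e_\sA$ and $e_\sA>-\omega/3$. Therefore
\[
0\le D_\sA\le h-\delta(2-\delta)e_\sA<-\delta\omega+\tfrac23\delta\omega<0,
\]
a contradiction. Next, either $e_\sA=-\omega$, or $D_\sA\ge0$ gives $e_\sA\le h+(1-\delta)e_\sB\le-\omega/4$.

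For (b), suppose $e_\sB<\omega/4$. Then $D_\sB\le0$, so $e_\sB\ge(1-\delta)e_\sA-2\gamma$. By \eqref{eq:fee}, $e_\sA<\omega/3$. Therefore
\[
0\ge D_\sA\ge\delta\omega-4\gamma-\delta(2-\delta)e_\sA>\tfrac13\delta\omega-4\gamma\ge0,
\]
again a contradiction.

In the first stage, \eqref{eq:fee} gives $h\le\delta\omega-\gamma\le-\delta\omega$, so (a) applies. Now let $k\ge2$, and suppose that (a) or (b) applied in stage $k-1$. Then $|\xi|\ge\omega_{k-1}/4\ge4\eta\omega$ by \eqref{eq:scales}. Each of the other three terms in $D_\sR$ has absolute value at most $\eta\omega$. Since $4\theta>3$, $D_\sR$ has the sign of $\xi$. If $\xi<0$, then $e_\sR=-\eta\omega$ and (b) applies. If $\xi>0$, then $e_\sR=\eta\omega$ and (a) applies. The two cases alternate, and (a) applies in stage $K$ because $K$ is odd.

\paragraph{Step 5: compare revenues.}
Let $s$ correspond to Full and $s'$ to None. The differences $s_t'-s_t$ at $t=p+1,p+2,p+3$ are $e_\sR,e_\sA,e_\sB$. Each stage $k<K$ therefore contributes at most $5\omega_k$ to $\sum_t((s_t')^2-s_t^2)$. By \eqref{eq:scales}, these contributions total at most $\omega_K/3$. Since $1\le s_t+s_t'\le2$ for $t\le3K$, stage $K$ contributes at most $2\eta_K\omega_K-\omega_K/2$. Finally, $s_T'\le s_T$, because only $\top$ can use round $T$.

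The whole sum is at most $-\omega_K/8\le-2^{-27}$. By \eqref{eq:revenue}, Full raises expected receipts by at least $2^{-27}/T$ in the original units. It costs at most $2cT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for interdependent values]
Proposition~\ref{prop:amp} gives the lower bound. For the upper bound, put $\Lambda=\log_2\log_2(1/c)$. If $T>\Lambda/4$, Proposition~\ref{prop:fine} bounds the gain by $24/\Lambda+8\sqrt c$. If $T\le\Lambda/4$, Proposition~\ref{prop:inter} bounds it by
\[
3\Lambda^2\,2^{-\frac12\sqrt{\log_2(1/c)}}=o(1/\Lambda).\qedhere
\]
\end{proof}

\section{Discussion and conclusion}
\label{sec:discussion}

The gain found by Nelson et al.\ \citep{nelson} is linear in the fee. With two symmetric bidders and evenly spaced prices, it can be raised to each of the three rates in Theorem~\ref{thm:main}, and no further. Full reimbursement attains all three, so optimizing the timing of refunds improves the largest gain by at most a constant factor. Timing can still matter greatly in a given environment, as their example shows.

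The rates describe extreme cases. In each lower bound, the clock and the environment change with $c$. The common-value and private-value examples use uniform distributions, but they depend on where the values lie relative to the prices. The amplifier uses rare signals and has a very small constant. Its role is to show that monotonicity and (V2) alone cannot justify any bound polynomial in the fee.

The upper bounds use independent signals, two bidders, anonymous schedules, and symmetric play. Section~\ref{sec:uneven} shows that they fail for arbitrary price sequences. We do not know the rates for affiliated signals or for three or more bidders, where exits reveal information while the auction is still running.

\end{document}
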